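\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\sloppy

\title{A Tight Approximation for One-Sided Co-flow Scheduling with Port Selection for Minimizing Monotone Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a set of data transfers that is complete only when the last of them ends. When data is replicated, a transfer can be served by any of several ports, and these ports may differ in capacity. We study the \emph{one-sided} model, in which the selected ports are the only bottleneck. Each flow is pinned to one eligible port, where it may be preempted. This is the problem of scheduling orders on related machines with eligibility restrictions and no migration.

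We determine the approximability of minimizing a monotone norm of the completion times in this model. For every such norm that can be minimized efficiently over a polytope, we give a deterministic $(2+\sqrt3+\eps)$-approximation, and release times cause no loss. A ratio of $2+\sqrt3-\eps$ is NP-hard, even without release times and when the norm is the maximum of a constant number of weighted sums. The constant $2+\sqrt3$ is also exactly the factor by which one schedule can match, job by job, the expected completion times of a randomized schedule.

For weighted $\ell_p$ norms with a fixed integer $p$, the threshold is smaller, and we determine it as well, assuming only $\mathrm{P}\neq\mathrm{NP}$. These tight bounds do not cover the two-sided switch or unrelated ports, for which we give constant factors.
\end{abstract}

\section{Introduction}

Co-flow scheduling~\cite{CS12} models the communication stages of data-parallel computations. A job, or co-flow, consists of many flows, and the computation can proceed only after all of them have been delivered. The scheduler decides how the jobs share the ports of a switch.

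Im and Purohit~\cite{IP17} proposed a two-step route to a tight approximation. The first step turns a linear programming solution into one deadline per job, together with a fractional schedule that meets the deadlines. The second step rounds this schedule by a network flow. As their own note explains, the second step is incorrect on a two-sided switch, since an integral flow need not pair inputs with the right outputs. Their method does give the optimal factor $2$ when each flow uses a single, fixed port. That case is preemptive concurrent open shop, which is NP-hard to approximate within $2-\eps$~\cite{BK10,SS13}. They also considered ports of non-uniform capacity, and they suggested that the reduction to deadlines should have further uses.

We take this program in two directions. First, we let the scheduler \emph{select} the port of each flow, as it can when the flow reads a block that is stored on several servers. The second step is then a single-commodity problem, although an unsplittable one. Second, we allow an \emph{arbitrary monotone norm} of the completion times as the objective. Examples are the total weighted completion time, the makespan, the sum of the $k$ largest completion times, and sums of maxima over overlapping sets of jobs. Another example is min-max fairness: the jobs belong to tenants, and we minimize the largest average completion time of a tenant.

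Port selection makes tight bounds hard to obtain. With one job, the problem is makespan minimization on restricted related machines, for which the classical upper and lower bounds are $2$ and $3/2$~\cite{LST90}. For total weighted completion time without release times, the best published bounds we know are $27/2$~\cite{CSV12} and $2-\eps$~\cite{SS13}. We know of no earlier result for arbitrary monotone norms in this model.

\subsection{Our Results}

All three theorems concern the one-sided model with port selection, defined in Section~\ref{sec:prelim}. We call a norm \emph{tractable} if it can be minimized over a polytope to within $1+\eps$ in polynomial time. All the examples above are tractable.

\begin{theorem}\label{thm:main}
Let $\eps>0$ be a constant.
\begin{enumerate}
\item For every tractable monotone norm there is a deterministic polynomial-time $(2+\sqrt3+\eps)$-approximation, even with release times.
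\item It is NP-hard to approximate the minimum within $2+\sqrt3-\eps$. This holds without release times, when the jobs are divided among $O(1/\eps)$ tenants and the norm is the largest total weighted completion time of a tenant.
\end{enumerate}
\end{theorem}

The algorithm bounds every job separately, which also gives a structural statement.

\begin{theorem}\label{thm:lottery}
For every probability distribution on finitely many schedules, there is one schedule in which each job $j$ completes by time $(2+\sqrt3)\,\E[C_j]$. This is false for every smaller constant, even without release times.
\end{theorem}

Theorem~\ref{thm:main} is tight for the class of all tractable monotone norms. Particular norms can be easier, and the same reduction gives the threshold for the most common ones. Define
\[
\alpha_p=\Big(\int_0^1\Big(\frac{\lambda}{1+\lambda}\Big)^p d\lambda\Big)^{-1/p}.
\]

\begin{theorem}\label{thm:lp}
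Fix an integer $p\ge1$ and a constant $\eps>0$. The objective $(\sum_j w_jC_j^p)^{1/p}$ has a deterministic polynomial-time $(\alpha_p+\eps)$-approximation, even with release times. It is NP-hard to approximate within $\alpha_p-\eps$, even without them.
\end{theorem}

Here $\alpha_1=1/(1-\ln2)\approx3.259$ and $\alpha_2\approx2.966$, whereas $2+\sqrt3\approx3.732$. So unless $\mathrm P=\mathrm{NP}$, fairness among tenants is strictly harder to approximate than total weighted completion time.

\medskip\noindent
\emph{Other Extensions.} The lower bounds carry over to unrelated ports and to a two-sided switch with port selection. Section~\ref{sec:ext} gives upper bounds for tractable monotone norms in these models: $9+\eps$ for unrelated ports, and $4+\sqrt3+\eps$ for a switch with divisible rates and no release times. These do not match the lower bounds. We also do not settle the unit-packet problem of~\cite{IP17}.

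\subsection{Our Techniques}

\paragraph{Previous Approaches.}
Im and Purohit obtain deadlines by slowing the fractional schedule down by a random factor, following~\cite{SS97,QS02}. Each deadline is then small in expectation. This suffices for a linear objective, but not for a general norm, because no single outcome need be good for all tenants. Correa, Skutella and Verschae~\cite{CSV12} handle machine selection by rounding geometric time intervals separately, which adds an error for every interval. The lower bounds of~\cite{BK10,SS13} fill a machine evenly with jobs that an optimal schedule can stagger but an algorithm cannot. That argument stops at the factor $2$.

\paragraph{Our Approach.}
We choose the deadlines deterministically, in proportion to the mean completion times in the linear program. A fractional assignment for these deadlines is obtained by reweighting the solution with a function that decreases linearly in time. Such reweightings have been used for min-sum set cover~\cite{BBFT21}. We then round all deadlines at once, by the unsplittable flow method of Dinitz, Garg and Goemans~\cite{DGG99}. For each deadline, the excess on a port is due to one flow. The release time and processing time of this flow are bounded together, which is why release times cost nothing.

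The lower bound uses a tree of ports with different capacities. A flow is short on its home port and long on each of several alternative ports. In a good schedule, a few jobs are delayed so that one of these alternatives is free. An algorithm that cannot find these jobs has to leave the flow at home. This raises the load of the home port, which in turn blocks a flow one level higher, until the root is overloaded. The growth of loads from level to level resembles the recursive instance of~\cite{CSV12} for the power of preemption. To hide the delayed jobs, we take a product of the rainbow-colorable hypergraphs of Guruswami and Lee~\cite{GL18}. One coordinate of a job determines its position in the schedule, and the other determines whether it is delayed.

\subsection{Other Related Work}

For unit packets on a two-sided switch with fixed ports, Rohwedder and Schnaars~\cite{RS25} broke the factor $4$. Cherniavskii et al.~\cite{C+26} improved the ratio to $58/21$, and to $1821/575$ with release times. The factor $2+\eps$ is known for matroid co-flows~\cite{IMPP19} and for divisible rates in networks~\cite{CKPYY19}. Lindermayr, Liu and Megow~\cite{LLM25} obtain it for packing polytopes, and hence for machine selection when migration is allowed. They also give a $10.874$-approximation for non-preemptive orders on related machines without eligibility restrictions. All these results concern total weighted completion time.

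Chakrabarty and Swamy~\cite{CS19} studied symmetric norms of machine loads, and Gupta, Moondra and Singh~\cite{GMS25} studied symmetric norms of completion times. Our norms need not be symmetric.

\section{Problem Definition and Notation}\label{sec:prelim}

There are $m$ ports, and port $i$ has capacity $s_i>0$. Each job $j\in J$ has its own set $K_j$ of flows. Flow $k$ has a demand $d_k>0$ and a nonempty set $M_k$ of eligible ports. On a port $i\in M_k$ it has processing time $p_{ik}=d_k/s_i$ and release time $r_{ik}\ge0$. All numbers are rational and given in binary.

A schedule \emph{pins} each flow $k$ to one port $i\in M_k$ and serves it there for $p_{ik}$ time units, none of them before $r_{ik}$. A port serves one flow at a time and may preempt it. The completion time $C_j$ is the time at which the last flow of $K_j$ ends. Without release times the schedules we construct never preempt, so in that case our results also hold for the non-preemptive problem.

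A norm $f$ on $\mathbb R^J$ is \emph{monotone} if $0\le a\le b$ implies $f(a)\le f(b)$. We minimize $f((C_j)_{j\in J})$ and write $\opt$ for the minimum. The norm is \emph{tractable} if, for each fixed $\eps>0$, the following can be done in deterministic polynomial time. Given a polytope described by rational inequalities and a rational linear map $c$ that sends it into $\mathbb R^J_{>0}$, find a point that minimizes $f\circ c$ to within $1+\eps$. For the examples in the introduction this is a linear program. We write $a_+=\max\{a,0\}$.

\section{Linear Programming}\label{sec:lp}

No job completes before $t_0=\min p_{ik}$. Since $f$ is monotone, some optimal schedule ends by
\[
T=\max r_{ik}+\sum_k\max_{i\in M_k}p_{ik}.
\]
Let $\cT$ consist of the times $t_0(1+\eps)^a$, $a=0,1,\dots$, up to the first one that is at least $T$. It has polynomial size.

The variable $y_{jt}$ says that job $j$ completes at time $t\in\cT$. For $k\in K_j$ and $i\in M_k$, the variable $x_{kit}$ says that, in addition, $k$ is pinned to $i$. All variables are nonnegative, and the constraints are as follows.
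\begin{align}
\sum_{t\in\cT}y_{jt}&=1 && \forall j,\label{eq:job}\\
\sum_{i\in M_k}x_{kit}&=y_{jt} && \forall j,\ k\in K_j,\ t\in\cT,\label{eq:flow}\\
\sum_k\sum_{t\le u}p_{ik}x_{kit}&\le u && \forall i,\ u\in\cT,\label{eq:load}\\
x_{kit}&=0 && \text{if } t<r_{ik}+p_{ik}.\label{eq:fit}
\end{align}
The left side of \eqref{eq:load} changes only at points of $\cT$, so \eqref{eq:load} holds for all real $u\ge0$. The \emph{mean completion time} of job $j$ is $c_j=\sum_t t\,y_{jt}$.

Rounding the completion times of an optimal schedule up to $\cT$ gives a feasible $0/1$ solution with $f(c)\le(1+\eps)\opt$. For tractable $f$ we can therefore compute a feasible solution with
\begin{equation}\label{eq:relax}
f(c)\le(1+\eps)^2\opt .
\end{equation}

\section{Rounding}\label{sec:round}

The two steps of the rounding meet in the following notion. Each job $j$ receives a \emph{horizon} $h_j>0$, and we put $h_k=h_j$ for $k\in K_j$.

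\begin{definition}
A \emph{$\beta$-witness} for the horizons is a vector $z\ge0$, with $\sum_{i\in M_k}z_{ki}=1$ for every flow $k$, such that
\begin{itemize}
\item[(a)] $z_{ki}>0$ implies $r_{ik}+p_{ik}\le h_k$, and
\item[(b)] $\sum_{k:\,h_k\le h}p_{ik}z_{ki}\le\beta h$ for every port $i$ and every $h>0$.
\end{itemize}
\end{definition}

\subsection{From Mean Completion Times to Deadlines}

\begin{lemma}\label{lem:witness}
Let $(x,y)$ satisfy \eqref{eq:job}--\eqref{eq:fit}, and let $P>1$. The horizons $h_j=Pc_j$ have a $\beta$-witness with $\beta=\frac{P}{2(P-1)}$.
\end{lemma}

\begin{proof}
For $k\in K_j$ define
\[
\tilde z_{ki}=2\beta\sum_t\Big(1-\frac t{h_j}\Big)_+x_{kit}.
\]
By \eqref{eq:job} and \eqref{eq:flow},
\[
\sum_i\tilde z_{ki}\ \ge\ 2\beta\sum_t\Big(1-\frac t{h_j}\Big)y_{jt}=2\beta\Big(1-\frac1P\Big)=1 .
\]
Let $z_{ki}=\tilde z_{ki}/\sum_{i'}\tilde z_{ki'}$, so that $z\le\tilde z$. If $z_{ki}>0$, then $x_{kit}>0$ for some $t<h_k$, and (a) follows from \eqref{eq:fit}.

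If $h_k\le h$, then $(1-t/h_k)_+\le(1-t/h)_+=\frac1h\int_0^h\mathbf 1[t\le u]\,du$. Hence, by \eqref{eq:load},
\[
\sum_{k:\,h_k\le h}p_{ik}z_{ki}\le\frac{2\beta}h\int_0^h\sum_k\sum_{t\le u}p_{ik}x_{kit}\,du\le\frac{2\beta}h\int_0^h u\,du=\beta h.\qedhere
\]
\end{proof}

\subsection{Pinning the Flows and Meeting the Deadlines}

Number the flows $1,2,\dots$ in nondecreasing order of horizon. The next lemma is a special case of the theorem of Dinitz, Garg and Goemans~\cite{DGG99}, with one path per port to represent the prefixes, as in~\cite{MS20,LR25}. We include their argument, specialized to this case.

\begin{lemma}\label{lem:pin}
Let $z\ge0$ satisfy $\sum_i z_{ki}=1$ for all $k$. In polynomial time we can pin each flow $k$ to a port $i$ with $z_{ki}>0$, so that the following holds for every port $i$ and every $n$. Apart from at most one exceptional flow, the flows $k\le n$ pinned to $i$ have total processing time at most $\sum_{k\le n}p_{ik}z_{ki}$.
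\end{lemma}

\begin{proof}
Start with $g_{ki}=d_kz_{ki}$. Say that $k$ is \emph{split at $i$} if $g_{ki}>0$ and $g_{ki'}>0$ for some $i'\ne i$. While some flow is split, apply one of two rules.

\emph{Rule 1.} If exactly one flow is split at some port $i$, move all of that flow to $i$.

\emph{Rule 2.} Otherwise every port has either no split flow or at least two. Build a walk $k_0,i_0,k_1,i_1,\dots$ from any split flow $k_0$. Let $i_a$ be a port at which $k_a$ is split, with $i_a\ne i_{a-1}$ if $a\ge1$. Let $k_{a+1}$ be the lowest-numbered flow other than $k_a$ that is split at $i_a$. The walk never backtracks, so its first repeated flow or port closes a cycle. At each port of the cycle, raise $g$ by $\delta$ for the flow through which the cycle enters, and lower $g$ by $\delta$ for the flow through which it leaves. Choose $\delta$ as large as nonnegativity allows.

Both rules preserve $\sum_i g_{ki}=d_k$, create no new positive entry, and make some positive entry zero. So the process ends after polynomially many steps with every flow pinned. The set of flows split at a given port only shrinks.

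We claim that $\sum_{k\le n}g_{ki}$ can increase only when exactly one flow $k\le n$ is split at $i$. This is clear for Rule 1. For Rule 2, consider a port on the cycle. By the choice of the walk, either the leaving flow has a lower number than the entering flow, or the entering and leaving flows are the first and second split flows there. A repeated port $i_a=i_b$ needs a separate check. There the cycle enters through $k_b\notin\{k_a,k_{a+1}\}$ and leaves through $k_{a+1}$, and $k_{a+1}<k_b$ by the choice of $k_{a+1}$. A prefix sum increases only if the prefix contains the entering flow but not the leaving one, and the claim follows.

Now consider the first moment at which at most one flow $k\le n$ is split at $i$. That flow, if it exists, is the exceptional one. At this moment $\sum_{k\le n}g_{ki}$ is at most its initial value. Every other flow $k\le n$ that ends up on $i$ is already entirely on $i$. Dividing by $s_i$ completes the proof.
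\end{proof}

\begin{lemma}\label{lem:sched}
Given a $\beta$-witness, we can find in polynomial time a schedule with $C_j\le(1+\beta)h_j$ for every job $j$.
\end{lemma}

\begin{proof}
Pin the flows by Lemma~\ref{lem:pin}. Let each port always serve its lowest-numbered flow that is released and unfinished.

Suppose flow $n$ is pinned to $i$ and ends at time $C$. Let $u\ge0$ be the smallest time such that $i$ serves flows numbered at most $n$ throughout $(u,C)$. Let $S$ be the set of flows served in this interval; it contains $n$. Every $k\in S$ has $r_{ik}\ge u$, since otherwise the port would also have served a flow numbered at most $n$ just before $u$. Moreover,
\[
C\le u+\sum_{k\in S}p_{ik}.
\]
By Lemma~\ref{lem:pin} and (b), the non-exceptional flows of $S$ contribute at most $\beta h_n$. If $S$ contains the exceptional flow $k$, then (a) gives $u+p_{ik}\le r_{ik}+p_{ik}\le h_k\le h_n$. Otherwise we use $u\le r_{in}\le h_n$. In both cases $C\le(1+\beta)h_n$.
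\end{proof}

Together, Lemmas~\ref{lem:witness} and~\ref{lem:sched} give a schedule in which every job satisfies
\begin{equation}\label{eq:ratio}
C_j\le\Big(P+\frac{P^2}{2(P-1)}\Big)c_j=\Big(2+\frac{3(P-1)}2+\frac1{2(P-1)}\Big)c_j .
\end{equation}
The factor equals $2+\sqrt3$ at $P=1+1/\sqrt3$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:lottery}]
For Theorem~\ref{thm:main}, take a rational $P$ close to $1+1/\sqrt3$. Monotonicity and homogeneity of $f$, with \eqref{eq:relax} and \eqref{eq:ratio}, give the claimed ratio after rescaling $\eps$.

For Theorem~\ref{thm:lottery}, let $\cT$ be the set of job completion times that occur in the given schedules. Each schedule yields a $0/1$ solution of \eqref{eq:job}--\eqref{eq:fit}. Their average under the distribution is feasible and has $c_j=\E[C_j]$. Apply \eqref{eq:ratio}.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

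\subsection{Hypergraphs and Patterns}

We reduce from the following problem. The vertices carry positive rational weights $\nu$ of total $1$, which includes the case of uniform weights.

\begin{theorem}[Guruswami and Lee~\cite{GL18}]\label{thm:gl}
Fix integers $Q,q\ge2$ and $\eta>0$. Given a $Qq$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: Some coloring $\chi:V\to[q]$ uses every color at least $Q-1$ times in every hyperedge.
\item[] \textsc{No}: Every set of vertices of weight at least $\eta$ contains a hyperedge.
\end{itemize}
\end{theorem}

We take $Q=q$ and write $K=q^2$ for the size of a hyperedge. A coloring as in the \textsc{Yes} case is called \emph{balanced}. Put $\lambda_a=\min\{1,(a+1)/q\}$ for $a\in[q]$. We have $K-(q-a)(q-1)\le(a+1)q$, so under a balanced coloring
\begin{equation}\label{eq:balanced}
\text{every hyperedge has at most $\lambda_aK$ vertices of color at most $a$.}
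\end{equation}

Give the pair $(u,v)\in V\times V$ the weight $\nu(u)\nu(v)$. A \emph{pattern} consists of a hyperedge $e$, whose vertices we call \emph{rows}, and one hyperedge $e_v$ for each row $v\in e$. It \emph{lies in} a set $S\subseteq V\times V$ if $(u,v)\in S$ for all $v\in e$ and $u\in e_v$. There are at most $|E|^{K+1}$ patterns.

\begin{lemma}\label{lem:pattern}
In the \textsc{No} case, every set $S\subseteq V\times V$ of weight at least $2\eta$ has a pattern lying in it.
\end{lemma}

\begin{proof}
Call $v$ heavy if $S_v=\{u:(u,v)\in S\}$ has weight at least $\eta$. The pairs of $S$ whose second coordinate is not heavy weigh at most $\eta$. So the heavy vertices weigh at least $\eta$ and contain a hyperedge $e$. For each $v\in e$, the set $S_v$ contains a hyperedge $e_v$.
\end{proof}

\subsection{The Instance}

Fix an integer $N\ge2$. For the \emph{levels} $\ell=0,\dots,N-1$, define
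\[
L_\ell=\frac12+\frac\ell{2N},\qquad\text{and let}\qquad D=1-\frac1{2N}.
\]
The two identities we need are
\begin{equation}\label{eq:D}
L_{N-1}=D\qquad\text{and}\qquad L_{\ell-1}+(1-L_\ell)=D\quad(\ell\ge1).
\end{equation}

\paragraph{Jobs.} There is one tenant for each level. Tenant $\ell$ owns a job $(\ell,u,v)$ of weight $\nu(u)\nu(v)$ for every $(u,v)\in V\times V$. The objective is the tractable monotone norm
\[
f(C)=\max_\ell\sum_{u,v}\nu(u)\nu(v)\,|C_{(\ell,u,v)}| .
\]
All release times are zero. A job that receives no flow below has completion time zero and may be deleted.

\paragraph{Ports and Flows.} For every sequence $(\pi_0,\dots,\pi_{N-1})$ of patterns we build a separate \emph{tree} of ports. A port of level $\ell$ is labeled by a row $v$ of $\pi_\ell$. It is the \emph{home} of $K$ flows of level $\ell$, one for each vertex $u$ of the hyperedge $e_v$ of $\pi_\ell$. The flow for $u$ belongs to job $(\ell,u,v)$.

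The root is a port of level $N-1$, labeled by any row of $\pi_{N-1}$. Each flow of level $\ell\ge1$ has $K$ \emph{children} of its own. These are ports of level $\ell-1$, one for each row of $\pi_{\ell-1}$. A flow is eligible for its home and for its children. In particular, a flow of level $0$ must use its home.

\paragraph{Capacities and Demands.} Ports of level $\ell$ have capacity $\sigma_\ell$, where $\sigma_0=1$ and $\sigma_\ell=\sigma_{\ell-1}K(1-L_\ell)/L_\ell$. Flows of level $\ell$ have demand $\sigma_\ell L_\ell/K$. Thus a flow of level $\ell$ takes time $L_\ell/K$ at home and time $1-L_\ell$ on a child.

A tree has at most $K^{2N}$ ports, and there are at most $|E|^{(K+1)N}$ trees. For fixed $q$ and $N$ the construction takes polynomial time.

\subsection{Soundness}

\begin{lemma}\label{lem:tree}
In every schedule, every tree contains a flow that ends at time $D$ or later.
\end{lemma}

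\begin{proof}
Suppose all flows of a tree end before $D$. Then every port of the tree has load less than $D$. We show by induction on $\ell$ that all flows of level $\ell$ are pinned to their homes. This is forced for $\ell=0$. For $\ell\ge1$, each child of a flow already carries load $L_{\ell-1}$ from its own flows. By \eqref{eq:D}, pinning the flow there would raise that load to $D$. This completes the induction. The root now has load $L_{N-1}=D$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:no}
In the \textsc{No} case, $\opt\ge(1-2\eta)D$.
\end{lemma}

\begin{proof}
Fix a schedule and let $S_\ell=\{(u,v):C_{(\ell,u,v)}<D\}$. If every $S_\ell$ had weight at least $2\eta$, Lemma~\ref{lem:pattern} would give a pattern $\pi_\ell$ in each $S_\ell$. The tree of $(\pi_0,\dots,\pi_{N-1})$ would then contradict Lemma~\ref{lem:tree}. So some $S_\ell$ weighs less than $2\eta$, and tenant $\ell$ pays at least $(1-2\eta)D$.
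\end{proof}

\subsection{Completeness}

Define $\phi_\ell(\lambda)=\min\{\lambda L_\ell,\ 1-L_\ell\}$.

\begin{lemma}\label{lem:yes}
For every balanced coloring $\chi$ there is a non-preemptive schedule in which all jobs complete by time $1$, and
\[
C_{(\ell,u,v)}\le\phi_\ell(\lambda_{\chi(u)})\qquad\text{whenever }\chi(v)\ne q .
\]
\end{lemma}

\begin{proof}
Call a port \emph{late} if its label has color $q$. Every hyperedge contains this color, so every flow of positive level has a late child.

A flow whose home is late stays at home. Consider any other flow, and let $(\ell,u,v)$ be its job. It stays at home if $\lambda_{\chi(u)}L_\ell\le1-L_\ell$, which always holds for $\ell=0$. Otherwise we pin it to one of its late children.

A port that is not late receives no flow from elsewhere. It serves the flows that stayed in increasing order of $\chi(u)$. By \eqref{eq:balanced}, the flow for $u$ ends by time $\lambda_{\chi(u)}L_\ell$, which equals $\phi_\ell(\lambda_{\chi(u)})$ because the flow stayed.

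A late port receives at most one flow from elsewhere, namely the flow of which it is a child. It serves that flow first. If the flow belongs to job $(\ell,u,v)$, it ends at time $1-L_\ell$, which equals $\phi_\ell(\lambda_{\chi(u)})$ because the flow moved. The port then serves its own flows. By \eqref{eq:D}, every late port is done by time $D<1$.
\end{proof}

Since $L_\ell\ge1/2$, the two terms of $\phi_\ell$ meet at $\lambda=(1-L_\ell)/L_\ell\le1$. Therefore
\begin{equation}\label{eq:area}
\int_0^1\phi_\ell=(1-L_\ell)-\frac{(1-L_\ell)^2}{2L_\ell}=2-\frac{3L_\ell}2-\frac1{2L_\ell}\le2-\sqrt3 .
\end{equation}

We also use two bounds for a nondecreasing, $\Lambda$-Lipschitz function $\phi$ on $[0,1]$. Since $\lambda_a\le\lambda+2/q$ for $\lambda\in[(a-1)/q,\,a/q]$,
\begin{equation}\label{eq:riemann}
\frac1q\sum_{a=1}^q\phi(\lambda_a)\le\int_0^1\phi+\frac{2\Lambda}q .
\end{equation}
Next, rename the colors of a balanced coloring so that the weights of the color classes are nonincreasing. Color $q$ then has weight at most $1/q$. By Chebyshev's sum inequality, $\sum_u\nu(u)\phi(\lambda_{\chi(u)})$ is at most the left side of \eqref{eq:riemann}. Hence
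\begin{equation}\label{eq:average}
\sum_{u,v}\nu(u)\nu(v)\Big(\phi(\lambda_{\chi(u)})+\mathbf 1[\chi(v)=q]\Big)\le\int_0^1\phi+\frac{2\Lambda+1}q .
\end{equation}
The renaming does not depend on $\phi$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Each $\phi_\ell$ is nondecreasing and $1$-Lipschitz. In the \textsc{Yes} case, Lemma~\ref{lem:yes} with \eqref{eq:area} and \eqref{eq:average} gives one schedule in which every tenant pays at most $2-\sqrt3+3/q$. With Lemma~\ref{lem:no} and Theorem~\ref{thm:gl}, it is NP-hard to achieve any ratio below
\[
\frac{(1-2\eta)\big(1-\frac1{2N}\big)}{2-\sqrt3+3/q}.
\]
Since $1/(2-\sqrt3)=2+\sqrt3$, it suffices to take $q$, $N$ and $1/\eta$ to be large constant multiples of $1/\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lottery}]
Apply the construction to the hypergraph with $K$ vertices and one hyperedge. Divide the vertices into $q$ classes of size $q$, and assign the colors to the classes by a uniformly random permutation. Lemma~\ref{lem:yes} yields a distribution on schedules. The color of each vertex is uniform, so \eqref{eq:area} and \eqref{eq:riemann} give $\E[C_j]\le2-\sqrt3+3/q$ for every job. By Lemma~\ref{lem:tree}, every schedule has a job with $C_j\ge D$. Now let $q$ and $N$ grow.
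\end{proof}

\section{Weighted Completion Time and $\ell_p$ Norms}

In this section we prove Theorem~\ref{thm:lp}. Write $\psi(\lambda)=\lambda/(1+\lambda)$.

\paragraph{The Algorithm.}
For these objectives we use random slowdown as in~\cite{IP17,QS02}, with a different density. Minimize $\sum_jw_j\sum_t t^py_{jt}$ subject to \eqref{eq:job}--\eqref{eq:fit}. The minimum $Z$ is at most $(1+\eps)^p\opt^p$.

Let $Y_j(t)=\sum_{t'\le t}y_{jt'}$. For $\lambda\in(0,1]$, let $h_j(\lambda)$ be the least $t\in\cT$ with $Y_j(t)\ge\lambda$. For $k\in K_j$ put
\[
z_{ki}=\frac1{Y_j(h_j(\lambda))}\sum_{t\le h_j(\lambda)}x_{kit}.
\]
These values sum to $1$ over $i$ by \eqref{eq:flow}. Property (a) follows from \eqref{eq:fit}, and property (b) with $\beta=1/\lambda$ follows from \eqref{eq:load}. Lemma~\ref{lem:sched} therefore gives a schedule with
\[
\sum_jw_jC_j^p\le B(\lambda):=\psi(\lambda)^{-p}\sum_jw_jh_j(\lambda)^p .
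\]
The function $\alpha_p^p\,\psi(\lambda)^p$ is a probability density on $(0,1]$. Under it,
\[
\E[B(\lambda)]=\alpha_p^p\sum_jw_j\int_0^1h_j(\lambda)^p\,d\lambda=\alpha_p^pZ .
\]
To derandomize, cut $(0,1]$ at the values $Y_j(t)$ into intervals that are closed on the right. On each interval the horizons are constant and $B$ is nonincreasing. So $B$ is minimized at one of the polynomially many positive values $Y_j(t)$, and we try them all. The resulting ratio is at most $(1+\eps)\alpha_p$.

\paragraph{The Lower Bound.}
Take the instance of Section~\ref{sec:hard}. For each pair $(u,v)$, merge the $N$ jobs $(\ell,u,v)$ into one job of weight $\nu(u)\nu(v)$.

In the \textsc{No} case, the jobs that complete before $D$ weigh less than $2\eta$. Otherwise some pattern $\pi$ would lie among them, and the tree of $(\pi,\dots,\pi)$ would contradict Lemma~\ref{lem:tree}. Hence $\opt^p\ge(1-2\eta)D^p$.

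In the \textsc{Yes} case, note that $\min\{\lambda L,1-L\}\le\psi(\lambda)$ for every $L$, because the two terms meet at $L=1/(1+\lambda)$. The schedule of Lemma~\ref{lem:yes} thus satisfies
\[
C_{(u,v)}^p\le\psi(\lambda_{\chi(u)})^p+\mathbf 1[\chi(v)=q].
\]
The function $\psi^p$ is nondecreasing and $p$-Lipschitz, so \eqref{eq:average} gives $\opt^p\le\alpha_p^{-p}+(2p+1)/q$. The ratio of the two bounds on $\opt$ tends to $\alpha_p$ as $q$, $N$ and $1/\eta$ grow. This proves Theorem~\ref{thm:lp}.

\medskip
The thresholds for sums and for general norms differ only in the order of a maximum and an integral:
\[
\int_0^1\max_L\min\{\lambda L,1-L\}\,d\lambda=1-\ln2,\qquad
\max_L\int_0^1\min\{\lambda L,1-L\}\,d\lambda=2-\sqrt3 ,
\]
where $L$ ranges over $[1/2,1]$.

\section{Extensions to Other Port Models}\label{sec:ext}

Throughout this section the objective is a tractable monotone norm.

\subsection{Unrelated Ports}

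Let the times $p_{ik}>0$ be arbitrary. Section~\ref{sec:lp} and Lemma~\ref{lem:witness} are unchanged, but the proof of Lemma~\ref{lem:pin} no longer applies. We use the rounding of Shmoys and Tardos~\cite{ST93} instead. It pins flows within the support of $z$ so that, on each port, all pinned flows but one have total time at most the fractional load.

Apply this rounding separately to each class $\{k:2^{a-1}<h_k\le2^a\}$, $a\in\mathbb Z$, and schedule as in Lemma~\ref{lem:sched}. Consider a flow of class $a$ with horizon $h$. On its port, the non-exceptional flows of classes at most $a$ take time at most $\beta2^a\le2\beta h$. The exceptional flows of lower classes take at most $\sum_{a'<a}2^{a'}\le2h$. As in Lemma~\ref{lem:sched}, the start $u$ of the busy interval and the exceptional flow of class $a$ together contribute at most $h$. The flow therefore ends by time $(2\beta+3)h$. With $P=3/2$ we have $\beta=3/2$, so $C_j\le9c_j$. This is a $(9+\eps)$-approximation, with release times.

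\subsection{A Two-Sided Switch with Divisible Rates}

Suppose that each flow selects an input port as before and also has a fixed output port. Flows are sent at real-valued rates that respect the capacities of all ports, and there are no release times. The lower bounds carry over, by giving every flow its own output port of very large capacity.

For the upper bound, add constraint \eqref{eq:load} for each output port, with $y_{jt}$ in place of $x_{kit}$. Number the flows by $c_j$, and pin them to inputs as in Section~\ref{sec:round}. Fix a flow $n$ of job $j$. By Lemmas~\ref{lem:witness} and~\ref{lem:pin}, the flows numbered at most $n$ need time at most $(2+\sqrt3+\eps)c_j$ on its input. The computation in Lemma~\ref{lem:witness}, with $P=2$, shows that they need time at most $2c_j$ on its output.

At each moment, give the unfinished flows, in order, the largest rates that the remaining capacities allow. Until flow $n$ ends, one of its two ports is saturated by flows numbered at most $n$. Hence $C_j\le(4+\sqrt3+\eps)c_j$, and \eqref{eq:relax} gives the claimed ratio after rescaling $\eps$.

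\end{document}
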